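# Noisy Rewiring: Attaining the optimal trade-off between connectivity and loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When memory is scarce, a network has to be trained within a fixed budget of connections. DEEP R (Bellec et al., 2018) does this with a blind rule: weights follow noisy gradient descent, and a connection whose weight crosses zero is replaced by a random one. We ask how close this rule comes to the fully connected network in polynomial time, and how much noise it needs. For every smooth convex loss, we prove that the unmodified algorithm with $K$ connections comes within $O(1/K)$ of the dense optimum. In general, no network with $K$ connections does better. If the loss has rank $n$, then $n+1$ connections suffice for any accuracy. For deep networks, the same $O(1/K)$ bound holds for first-order stationarity in the dense network. No incoherence or restricted isometry condition is needed. The noise is essential: up to a logarithm, the temperature has to be of order $1/K^2$.

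## 1 Introduction

On neuromorphic chips and other devices with little memory, the number of connections is limited throughout training. The brain works under a similar limit and keeps replacing its synapses. Bellec et al. (2018) turned this observation into the algorithm DEEP R and trained very sparse networks with it.

Their theory views rewiring as sampling from a posterior over sparse networks. It does not say how good the network is after a feasible number of steps. Fast sampling at low temperature cannot be expected in general, since finding the best sparse linear fit is NP-hard (Natarajan, 1995). The role of the noise is also unclear. The theory needs a positive temperature, but the authors report little sensitivity to it and use temperature zero in one experiment.

There is a reason to doubt that the rule optimizes well. Greedy methods inspect the gradients of absent connections, and swapping methods also evict weak connections. DEEP R does neither, so slightly useful connections can fill its budget and lock out a very useful one.

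In this article we show that this failure is real, and that the right amount of noise removes it. If the weights sum to at most $R$, the smallest of $K$ weights is at most $R/K$. For a loss of curvature $L$, it is held in place by a barrier of order $LR^2/K^2$. At a temperature of this order, such weights keep vanishing, while the noise on all $K$ weights costs only $LR^2/K$. This is also the optimal approximation error for $K$ connections. We prove the resulting guarantee for the discrete algorithm, including mini-batches and the reset of new weights to zero. The proof does not require convergence to the posterior.

## 2 Rewiring under a connection budget

There are $M$ potential connections, of which $K<M$ are active. We absorb their fixed signs into the error function $E$. A network is then a vector $\theta\in[0,\infty)^M$ that vanishes on dormant connections. The objective is
$$F(\theta)=E(\theta)+\alpha\|\theta\|_1 .$$
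The *dense optimum* $F^*$ is the minimum of $F$ over all of $[0,\infty)^M$.

**The DEEP R algorithm:** The state consists of $K$ slots. Slot $i$ holds a connection $j_i$, its *label*, and a weight $x_i=\theta_{j_i}\ge0$. Labels are distinct. With independent standard Gaussians $\nu_i$, one iteration computes
$$y_i=x_i-\eta\,\partial_{j_i}F(\theta)+\sqrt{2\eta T}\,\nu_i,\qquad x_i\leftarrow\max(y_i,0). \tag{1}$$
Slots with $y_i<0$ receive new labels, drawn uniformly without replacement from the connections not held by the surviving slots. This is Algorithm 1 of Bellec et al. The gradient may be replaced by an unbiased mini-batch estimate, drawn afresh in each step.

**Assumptions:** "Polynomial" refers to a size parameter $S$ for which the following hold with a fixed $D\ge1$.

- **(A1)** $M,\alpha,1/\alpha,T,1/T\le S$.
- **(A2)** $E$ is nonnegative and $C^3$. Its value, its partial derivatives up to order three, and the entries of its mini-batch gradient are at most $(S+\|\theta\|_\infty)^D$ in absolute value.
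- **(A3)** The initial labels are arbitrary. Given them, the initial weights have a density at most $S^K$, supported in $[0,S]^K$.

These cover, for example, tanh networks of fixed depth with bounded inputs and cross-entropy error.

**Parameters of a task:** Fix an accuracy $\varepsilon>0$, and let $F_0$ be the supremum of $F$ over the initial states. Choose positive $R$ and $L$, and an integer $n$, such that:

- $\|\theta\|_1\le R$ whenever $F(\theta)\le F_0+\varepsilon$. The value $R=(F_0+\varepsilon)/\alpha$ always works.
- $|\partial_k\partial_lE(\theta)|\le L$ for all $k,l$ whenever $\|\theta\|_1\le2R$.
- $E$ depends on $\theta$ only through $A\theta$, for a matrix $A$ of rank $n$.

For a model that is linear in its weights, $n$ can be taken to be at most the number of training outputs. One can always take $n=M$.

We measure stationarity in the dense network by the Frank–Wolfe gap
$$\operatorname{gap}(\theta)=\max\{\langle\nabla F(\theta),\theta-\theta'\rangle:\ \theta'\ge0,\ \|\theta'\|_1\le R\}.$$
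It involves all $M$ connections, including the dormant ones. For convex $E$, it bounds $F(\theta)-F^*$ from above.

## 3 Examples

Four examples delimit what can be proved. All have convex $E$, exact gradients and $\alpha=1$. Their claims are proved in Appendix A.

In the first three, $M\ge4K$, the initial labels are uniformly random, and the initial weights are independent and uniform on $[\frac{0.9}{K+1},\frac{1.1}{K+1}]$. For these three, $L=2$ and $R=5$ are valid for all $\varepsilon\le1$.

**Example 1, the cost of the budget:** Let
$$E(\theta)=\tfrac12\sum_{k<M}\theta_k^2+\tfrac12\Big(\sum_{k<M}\theta_k-2\Big)^2+\tfrac12(\theta_M-2)^2. \tag{2}$$
Every network with $K$ connections has $F\ge F^*+1/(8K)$.

**Example 2, too little noise:** Take the same $E$ and any $\eta\le1/(K+1)$. With probability at least
$$1-K/M-NK\exp\big(-1/(25K^2T)\big), \tag{3}$$
DEEP R does not rewire at all in $N$ steps, and $F\ge F^*+1/2$ throughout. At $T=0$ it is trapped forever with probability $1-K/M$.

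**Example 3, too much noise:** Let $E=0$, $\eta\le T$ and $t\ge T/\eta$. Then $F(\theta_t)\ge F^*+KT/100$ with probability at least $1-e^{-K/5000}$.

**Example 4, no spare connection:** Let $M=2n$ and $E(\theta)=\frac12\sum_{i\le n}(\theta_i+2\theta_{n+i}-2)^2$, which has rank $n$. Every network with fewer than $n$ connections has $F\ge F^*+9/8$.

Now let $K=n$ and $\eta\le1$, and start on connections $1,\dots,n$ with weights in $[0.9,1.1]$. Then $F\ge F^*+5n/8$ for $N$ steps, with probability at least $1-Nne^{-1/(5T)}$.

## 4 Convergence properties of DEEP R

We summarize the results here. The formal statements are Theorem 1 in Appendix B and Theorem 2 in Appendix C.

**DEEP R leaves no cheap improvement unused:** A *route of order $r$* from a state selects $r$ slots and applies finitely many of the following operations to them:

- change their weights continuously within $[0,\infty)$;
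- replace the label of a selected slot of weight zero by a dormant connection.

We also allow one collective move. For each label tuple $j$, let a vector $v(j)\in\mathbb R^K$ be fixed in advance. A route may begin with a *slide*, which moves $x$ along $v(j)$ while all $K$ weights are at least $1/S$.

The *height* of a route is the largest excess of $F$ over its starting value. Its *gain* is the total decrease of $F$. Routes are a tool of the analysis, and the algorithm knows nothing about them.

Theorem 1 states that in a run of $S^{O(r+b)}$ iterations, almost all iterates admit no route of order $r$ with
$$\text{height}\le b\,T\log S\qquad\text{and}\qquad\text{gain}\ge C_1\,r\,T\log S. \tag{4}$$
Here $C_1$ depends only on $D$, and convexity is not assumed. It is important that the threshold on the gain is proportional to $r$ and not to $K$.

**DEEP R attains the optimal trade-off:** Theorem 2 is the main result. Suppose that
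$$\boxed{\;K\ge\min\Big\{n+1,\ \frac{8LR^2}{\varepsilon}\Big\},\qquad T=\frac{L\delta^2}{a\log S},\qquad \delta=\min\Big\{\frac RK,\ \frac{\varepsilon}{8LR}\Big\},\;} \tag{5}$$
where $a\ge C_1$. With a suitable learning rate, a random one of the first $S^{O(a)}$ iterates has $\operatorname{gap}(\theta_t)\le\varepsilon$ with probability at least $1-1/S$. For convex $E$, this gives $F(\theta_t)\le F^*+\varepsilon$.

**The bounds are sharp:** By Example 1, no algorithm can improve the budget $8LR^2/\varepsilon$ by more than a constant factor. By Example 4, no algorithm succeeds with $n-1$ connections, and for small $\varepsilon$ Theorem 2 fails with $n$ in place of $n+1$.

Examples 2 and 3 determine the temperature. Suppose DEEP R, with small steps and exact gradients, is to reach excess loss $O(1/K)$ in time polynomial in $M$ on all these tasks with $L=2$ and $R=5$. Then necessarily
$$\frac{1}{K^2\log M}\ \lesssim\ T\ \lesssim\ \frac1{K^2}.$$
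Finally, inserting $T=50/(aK^2\log S)$ into (3) shows that the exponent of the running time must grow linearly in $a$.

## 5 Discussion

**Related Work:** The two budgets in (5) correspond to Carathéodory's theorem and to its approximate version by Maurey (Pisier, 1981). Greedy methods attain the rate $1/K$ for convex losses (Clarkson, 2010; Shalev-Shwartz et al., 2010; Jaggi, 2013). Example 1 adapts the standard lower bound from that literature. For non-convex losses, the standard Frank–Wolfe bound is $O(1/\varepsilon^2)$ steps, each of which may add a connection (Lacoste-Julien, 2016). Exchanging the smallest weight for a better one, as in Appendix C, is an idea from sparse local search (Shalev-Shwartz et al., 2010; Axiotis & Sviridenko, 2021). These algorithms choose connections deliberately, as does the birth–death method of De Castro et al. (2026).

Guarantees for training by hard thresholding assume restricted conditioning of the loss (Peste et al., 2021; Fridovich-Keil & Pilanci, 2025). We know of no published guarantee comparable to (5) for DEEP R, or for the related rules SET (Mocanu et al., 2018) and RigL (Evci et al., 2020).

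Closest to Theorem 1 is the work of Zhang et al. (2017). They showed that Langevin dynamics in a Euclidean domain escapes shallow minima long before it mixes. We take the idea of averaging entropy dissipation over time from Balasubramanian et al. (2022), and combine it with a path argument in the style of Jerrum & Sinclair (1989). Our treatment of the reset to zero is related to the corrected diffusion approximations of Siegmund (1979).

**Conclusions:** Random replacement of vanished weights suffices to reach the best worst-case trade-off between connectivity and loss in polynomial time. Noise does the work that explicit pruning does in other algorithms, and the budget determines how much of it is needed.

The guarantees have limits. The polynomial exponents are large, and the learning rate is correspondingly small. We treat a typical iterate rather than the last one, and smooth activations rather than rectifiers. For non-convex losses we obtain local optimality only. Example 2 uses exact gradients, so it does not exclude that mini-batch noise can replace the added noise in practice.

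## A Details to: Examples

**Example 1:** With $s=\sum_{k<M}\theta_k$, Eq. (2) gives
$$F=3+\tfrac12\sum_{k<M}\theta_k^2+\tfrac12(s-1)^2+\tfrac12(\theta_M-1)^2 .$$
Initially $F\le4$, and $F\le5$ implies $\|\theta\|_1\le2+2\sqrt2<5$. If $m$ of the connections $k<M$ are available, the two middle terms have minimum $\frac1{2(m+1)}$. Hence $F^*=3+\frac1{2M}$. The excess with $K$ connections is at least $\frac1{2(K+1)}-\frac1{2M}\ge\frac1{8K}$.

**Example 2:** Connection $M$ is initially dormant with probability $1-K/M$. While it is dormant, $F\ge F^*+\frac12$. Until the first rewiring, $d=x-\frac1{K+1}\mathbf 1$ follows the linear recursion
$$d\leftarrow\big(I-\eta(I+\mathbf 1\mathbf 1^\top)\big)d+\sqrt{2\eta T}\,\nu .$$
Condition on its initial value $d_0$, and let $\bar d_0$ be the average entry of $d_0$. At time $t$ the recursion is Gaussian with mean
$$(1-\eta)^t(d_0-\bar d_0\mathbf 1)+(1-\eta(K+1))^t\,\bar d_0\mathbf 1.$$
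The entries of this mean have absolute value at most $2\|d_0\|_\infty\le\frac{0.2}{K+1}$. Each variance is at most $2\eta T/(1-(1-\eta)^2)\le2T$. So a given entry is below $-\frac1{K+1}$ with probability at most $\exp(-0.16/((K+1)^2T))$. A union bound and $K+1\le2K$ give (3).

**Example 3:** Let $m=\lfloor T/\eta\rfloor$. Each weight is at least the sum of its last $m$ untruncated increments. These sums are independent Gaussians with mean at least $-T$ and variance at least $T^2$. Each exceeds $T$ with probability more than $1/50$. Hoeffding's inequality gives the claim.

**Example 4:** The objective is a sum over $n$ blocks. The minimum of a block is $7/8$. It is $3/2$ if only the first connection of the block is available, and $2$ if neither is. Until the first rewiring, each weight follows a Gaussian recursion with conditional mean at least $0.9$ and variance at most $2T$. The union bound of Example 2 applies.

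## B Analysis of the local equilibration of DEEP R

We construct a measure that the discrete algorithm almost preserves. Entropy relative to this measure can decrease only polynomially in total. We then show that it decreases noticeably whenever routes satisfying (4) are likely to exist.

**Theorem 1.** *There is a constant $C_1=C_1(D)$ with the following property. Assume (A1)–(A3) with $S\ge C_1$, and fix the vectors $v(j)$. Let $1\le r\le K$ and $0\le b\le S^2$, and set*
$$\eta=S^{-C_1(r+b)},\qquad N=\lceil\eta^{-5/4}\rceil .$$
*Let $t$ be uniform on $\{0,\dots,N-1\}$. With probability at least $1-1/S$, both of the following hold:*

1. *$F(\theta_t)\le F_0+C_1KT\log S$.*
2. *The state at time $t$ has no route of order $r$ satisfying (4).*

Below, $C$, $c_0>0$ and $O(\cdot)$ denote constants that depend only on $D$. The constant $C_1$ is chosen last. Note that $F_0\le S^{O(1)}$ and $\log N\le S^5$.

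**One slot without drift:** Let $\varphi$ be the standard Gaussian density. Let $U$ be the expected occupation measure of a standard Gaussian random walk started at $0$, before it first becomes negative. Put $u(y)=\int\varphi(y-z)\,U(dz)$ for $y\in\mathbb R$. Then
$$U(dz)=\delta_0(dz)+u(z)\mathbf 1_{z>0}\,dz,\qquad\int_{-\infty}^0u=1. \tag{6}$$
The second identity holds because $u$ restricted to $(-\infty,0)$ is the density of the first negative value. By (6), $U$ is invariant for $z\mapsto\max(z+\nu,0)$.

We use two classical facts.

- $U$ is the renewal measure of the ascending ladder heights of the walk (Asmussen, 2003, Section VIII.2). In particular, it has bounded mass on unit intervals.
- If a law on $(0,\infty)$ has a bounded, exponentially decaying density, its renewal density converges exponentially fast to a positive limit (Stone, 1965; Asmussen, 2003, Section VII.2).

By the first fact, $u$ is bounded, continuous and positive, with a Gaussian tail at $-\infty$. By symmetry, the ladder height has density $u(-\,\cdot)$, so the second fact applies.

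Define $p(0)=0$ and $p(z)=U[0,z]/(2u(z))$ for $z>0$, and put $c(z)=z/2-p(z)$. For some $\kappa\in(0,1]$ and constants $u_\infty>0$ and $c_\infty$, we obtain
$$u(z)=u_\infty+O(e^{-\kappa z}),\qquad c(z)=c_\infty+O(e^{-\kappa z})\qquad(z\ge0). \tag{7}$$

Given $z'\ge0$, the *backward law* of $(z,y)$ is the measure $U(dz)\varphi(y-z)\,dy$ conditioned on $\max(y,0)=z'$. Under it, $y-z$ has Gaussian tails uniformly in $z'$. Put
$$d=z-z',\qquad \xi=-d+c(z)-c(z')-\tfrac12(y-z),\qquad \zeta=c(z)+\tfrac12(z'-y),$$
and note that $|d|\le|y-z|$.

**Lemma 1.** *Under the backward law, $\mathbb E\xi=0$. Moreover, $\mathbb Ed$, $\mathbb E[d\zeta]$ and $\mathbb E\xi^2-\frac14$ are $O(e^{-\kappa z'})$.*

*Proof.* We have $\xi=\frac12(z'-y)+p(z')-p(z)$. By Fubini's theorem,
$$\mathbb E[p(z)\mid y]=\frac1{2u(y)}\int_0^\infty U[0,z]\,\varphi(y-z)\,dz=\frac1{2u(y)}\int_{-\infty}^yu .$$
If $z'>0$, then $y=z'$, and by (6) the right side equals $p(z')$. If $z'=0$, then $y$ has density $u$ on $(-\infty,0)$, and integration gives $\mathbb Ep(z)=\frac12\mathbb E[-y]$. In both cases $\mathbb E\xi=0$.

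For $z'=0$, the other claims only assert boundedness. For $z'>0$, the law of $d$ has an atom of mass $O(\varphi(z'))$ at $-z'$. By (7), the rest of it has a density that differs from $\varphi(d)$ by at most $Ce^{-\kappa z'}e^{\kappa|d|}\varphi(d)$. Also by (7), $|\zeta-c_\infty|$ and $|\xi+d/2|$ are at most $Ce^{-\kappa z'}e^{\kappa|d|}$. The claims follow. ∎

**Reduction to bounded derivatives and exact gradients:** Lemma 4 will fix a level $B_0=S^{O(1)}$ with $B_0\ge S^2$, depending only on $S$ and $D$. Since $F\ge\alpha\|\theta\|_1$, there is $B=S^{O(1)}$ such that every route satisfying (4) that starts in $\{\|\theta\|_1\le B_0\}$ stays in $\{\|\theta\|_1\le B\}$.

Let $\chi:[0,\infty)\to[0,B+1]$ be the identity on $[0,B]$, with three derivatives bounded by $C$. Replace $E(\theta)$ by $E(\chi(\theta_1),\dots,\chi(\theta_M))$, and transform the mini-batch gradient by the chain rule. This changes neither these routes nor the algorithm before it leaves $\{\|\theta\|_1\le B_0\}$. The partial derivatives of $F/T$ of orders one to three are now bounded by some $G=S^{O(1)}$, and so are the mini-batch errors divided by $T$. We may assume $G\ge8S$.

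Put $\sigma=\sqrt{2\eta T}$, $z=x/\sigma$, $W(j,z)=F(\theta)/T$ and $h=\sigma G$. In these units, (1) reads
$$y=z-\tfrac12\nabla W+\nu,\qquad z\leftarrow\max(y,0).$$
Partial derivatives of $W$ of order $k=1,2,3$ are bounded by $h^k$. For large $C_1$,
$$Kh\le\kappa,\qquad Nh^2\ge\eta^{-1/4},\qquad NK^3h^3\le S^{O(1)}\eta^{1/4}. \tag{8}$$

A mini-batch adds to $y$ a centered vector $\Delta$ with $\|\Delta\|_\infty\le h$. If $\Delta'$ is an independent copy, the $\chi^2$-divergence of $\nu+\Delta$ from $\nu$ is $\mathbb Ee^{\langle\Delta,\Delta'\rangle}-1\le K^2h^4$. By the chain rule for relative entropy and Pinsker's inequality, mini-batches change the law of the whole run by at most $(NK^2h^4)^{1/2}\le S^{-2}$ in total variation.

From now on, $X_t=(j(t),z(t))$ is the chain with the modified loss and exact gradients. We write $P$ for its kernel and $\mathcal X$ for its state space.

**An almost invariant measure:** Let $\Lambda$ be the product of counting measure on label tuples with $U^{\otimes K}$. Define the finite measure
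$$\mu=e^{-V}\Lambda,\qquad V=W-\sum_ic(z_i)\,\partial_iW .$$
By (8), $|V-W|\le C$. The correction to $W$ compensates for the reset to zero.

**Lemma 2.** *We have $d(\mu P)/d\mu\le e^{\mathrm{err}}$, where*
$$\mathrm{err}(j,z)=CKh^2\sum_ke^{-\kappa z_k}+CK^3h^3 .$$

*Proof.* Fix a target state $(j',z')$. The relabeling kernel is symmetric, and $U$ is invariant without drift. Hence the density ratio at $(j',z')$ is an average of $\mathbb Ee^Y$ over the tuples $j$ that agree with $j'$ on $\{i:z'_i>0\}$. Here the pairs $(z_i,y_i)$ are independent with the backward laws, and
$$Y=V(j',z')-V(j,z)-\tfrac12\langle\nabla W(j,z),y-z\rangle-\tfrac18\|\nabla W(j,z)\|_2^2 .$$
Since $c(0)=0$, we have $V(j',z')=V(j,z')$.

Fix $j$. Let $\gamma$ and $H$ be the gradient and Hessian of $W(j,\cdot)$ at $z'$, and put $Z=\sum_i(1+|y_i-z_i|)$. Taylor expansion at $z'$ gives $Y=Y_1+Y_2+O(h^3Z^3)$, where
$$Y_1=\sum_i\gamma_i\xi_i,\qquad Y_2=\sum_{i,k}H_{ik}\,d_k\zeta_i-\tfrac18\|\gamma\|_2^2 .$$
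It also gives $|Y|,|Y_1|\le ChZ$ and $|Y-Y_1|\le Ch^2Z^2$. Therefore
$$e^Y=1+Y_1+Y_2+\tfrac12Y_1^2+O(h^3Z^3e^{ChZ}).$$
The remainder has expectation $O(K^3h^3)$, because $Kh\le1$ and $Z/K$ has uniformly Gaussian tails.

By Lemma 1 and independence, $\mathbb EY_1=0$ and
$$\mathbb E\big[Y_2+\tfrac12Y_1^2\big]=\sum_{i,k}H_{ik}\,\mathbb E[d_k\zeta_i]+\tfrac12\sum_k\gamma_k^2\big(\mathbb E\xi_k^2-\tfrac14\big)\le CKh^2\sum_ke^{-\kappa z'_k}.$$
Thus $\mathbb Ee^Y\le1+\mathrm{err}(j',z')$. ∎

**Lemma 3.** *For every slot $i$, we have $\sum_{t=0}^N\mathbb Ee^{-\kappa z_i(t)}\le CNh$. Consequently $\sum_{t=0}^N\mathbb E\,\mathrm{err}(X_t)\le S^{-2}$.*

*Proof.* Let $\psi(z)=e^{-\kappa z}/\kappa-e^{-hz}/h$ for $z\ge0$, and $\psi(z)=\psi(0)$ for $z<0$. This function is $C^1$ and takes values in $[-1/h,0]$. It satisfies $0\le\psi'\le1$ and $\psi''\ge\kappa e^{-\kappa z}\mathbf 1_{z>0}-h$. For $z\ge0$ and $|m-z|\le h/2$,
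$$\mathbb E\psi(m+\nu)-\psi(z)\ge-\frac h2+\frac12\int_0^1\mathbb E\psi''(m+\sqrt s\,\nu)\,ds\ge c_0e^{-\kappa z}-h .$$
Truncation at zero does not change $\psi$. Summing over time therefore gives
$$c_0\sum_{t=0}^N\mathbb Ee^{-\kappa z_i(t)}\le1/h+(N+1)h.$$
Both claims follow from (8). ∎

Let $f_t$ be the density of $X_t$ with respect to $\mu$. By (A3),
$$f_0\le m_0:=(CS\sigma)^Ke^{F_0/T}.$$

**Lemma 4.** *We have $\log(m_0\mu(\mathcal X))\le S^{O(1)}$. For a suitable $B_0=S^{O(1)}$, with probability at least $1-3S^{-2}$, the whole run stays in $\{\|\theta\|_1\le B_0\}$ and part 1 of Theorem 1 holds.*

*Proof.* By Lemma 2 and induction on $t$, every measurable set $\mathcal A$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal A}(X_t)\exp\Big(-\sum_{s=1}^t\mathrm{err}(X_s)\Big)\Big]\le m_0\mu(\mathcal A).$$
By Lemma 3, the event $\mathcal G=\{\sum_{s\le N}\mathrm{err}(X_s)\le1\}$ has probability at least $1-S^{-2}$. On it we obtain $\mathbb P(X_t\in\mathcal A,\mathcal G)\le e\,m_0\mu(\mathcal A)$.

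In the variable $x=\sigma z$, the measure $\sigma U$ has mass at most $C$ on unit intervals. Together with $F\ge\alpha\|\theta\|_1$, this gives, for every $\ell\ge0$,
$$m_0\,\mu(\|\theta\|_1\ge\ell)\le S^{O(K)}\exp\big(F_0/T-\alpha\ell/(2T)\big).$$
The constants here do not depend on $B$ or $G$. Taking $\ell=0$ proves the first claim. Since $\log N\le S^5$, some $\ell=B_0=S^{O(1)}$ makes the union bound over all $t\le N$ at most $S^{-2}$.

Finally, let $\mathcal A=\{\|\theta\|_1\le B_0,\ F>F_0+C_1KT\log S\}$. Then $\sigma^K\Lambda(\mathcal A)\le(CMB_0)^K$. Hence $e\,m_0\mu(\mathcal A)\le S^{O(K)-C_1K}\le S^{-2}$. ∎

**Entropy dissipation:** Call two states *neighbors* in either of two cases:

- they have the same labels and $\|z-\tilde z\|_1\le1$;
- they differ only in one slot $i$, and $z_i,\tilde z_i\le1$.

**Lemma 5.** *There are functions $e_t\ge0$ with $\sum_{t<N}\int e_t\,d\mu\le S^{O(1)}$ such that all neighbors $X,\tilde X$ satisfy*
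$$\Big(\sqrt{f_t(X)}-\sqrt{f_t(\tilde X)}\Big)^2\le C\big(e_t(X)+e_t(\tilde X)\big).$$

*Proof.* Let $\tilde f_t$ be the density of $X_{t+1}$ with respect to $\mu P$. Fix bounded versions of $f_t$ and $\tilde f_t$, and put
$$e_t(X)=\int\Big(\sqrt{f_t(X)}-\sqrt{\tilde f_t(X')}\Big)^2P(X,dX').$$
Both $f_t(X)$ and $\tilde f_t(X')$ are probability densities with respect to $\mu(dX)P(X,dX')$. Relative entropy dominates squared Hellinger distance, so
$$\int e_t\,d\mu\le\mathbb E\log f_t(X_t)-\mathbb E\log\tilde f_t(X_{t+1}).$$
Lemma 2 gives $f_{t+1}\le\tilde f_te^{\mathrm{err}}$, so the sum over $t$ telescopes up to the errors of Lemma 3. We have $\mathbb E\log f_0(X_0)\le\log m_0$, and Jensen's inequality gives $\mathbb E\log f_N(X_N)\ge-\log\mu(\mathcal X)$. Lemma 4 now yields the bound on the sum.

For neighbors, the means of the two Gaussian vectors $y$ are within Euclidean distance $2$, so their laws have common mass at least $c_0$. In the second case this remains true after restriction to $\{y_i<0\}$, where the old label of slot $i$ is forgotten. In both cases, $P(X,\cdot)$ and $P(\tilde X,\cdot)$ therefore dominate a common measure of mass $c_0$. Insert $\sqrt{\tilde f_t(X')}$ between the two square roots, and integrate over $X'$ against this measure. ∎

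**Proof of Theorem 1.** It remains to bound the probability of a route. We decompose the state space into fibers of dimension at most $r+1$, and cut each fiber into polynomially many cells.

*Fibers.* Fix a set $I$ of $r$ slots and a starting label tuple $j$. In a *plain fiber*, the labels and weights outside $I$ are fixed, and those in $I$ are free.

In a *sliding fiber*, the weights outside $I$ may in addition move along a line $\omega+s\hat v$. Here $\hat v$ is the restriction of $v(j)$ to the slots outside $I$, normalized in $\ell_1$, and $\omega\perp\hat v$. If this restriction vanishes, plain fibers suffice.

Every route lies in a fiber. Every state lies in at most $2K^rM^r$ fibers, one for each choice of the type, of $I$, and of the starting labels in $I$.

*Cells.* Let $q=\lceil1/h\rceil$. A *cell* of a fiber fixes the labels in $I$. It confines each $z_i$ with $i\in I$, and $s$ if present, to an interval $(mq,(m+1)q)$ with integer $m$. We keep only cells whose closure contains a point with $\|\theta\|_1\le B$. For sliding fibers, this point must also have $x_k\ge1/S$ for all $k\notin I$.

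A fiber then has at most $M^r(2BG+3)^{r+1}=S^{O(r)}$ cells. On each closed cell $Q$, the function $W$ differs by $O(r)$ from its value $W(Q)$ at the center.

On a cell of a sliding fiber, every $k\notin I$ has $z_k\ge G/(Sh)-q\ge1/h$. By (7) and (8), $\prod_{k\notin I}u(z_k)$ is then within a constant factor of $u_\infty^{K-r}$. For both types, we can therefore disintegrate $\mu$ on the cells into measures $\mu'$ on the fibers, whose Lebesgue densities are within a factor $C^r$ of $e^{-W}$.

*Adjacent cells.* Two cells are *adjacent* if they differ only by moving one coordinate to the next interval. They are also adjacent if they differ only in the label of one slot whose interval is $(0,q)$. Fix $t$, and put $\lambda(Q)=(\int_Qf_t)^{1/2}$. Unmarked integrals over cells use Lebesgue measure.

For adjacent $Q$ and $Q'$, fix the fractional part of the coordinate concerned and all other coordinates. This splits $Q\cup Q'$ into strings of $2q$ points, with $q$ in each cell, in which consecutive points are neighbors. By Lemma 5 and Cauchy–Schwarz, the squared oscillation of $\sqrt{f_t}$ on a string is at most $Cq$ times the sum of $e_t$ over that string. Pair the points of the two halves and integrate over strings. This gives
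$$|\lambda(Q)-\lambda(Q')|^2\le Cq^2\int_{Q\cup Q'}e_t. \tag{9}$$

*Routes.* Suppose a route satisfying (4) starts in a cell $Q$. The cells whose closures it meets are connected under adjacency. Hence there is a sequence of distinct cells $Q=Q_0,\dots,Q_m$, each adjacent to the next, with
$$\max_lW(Q_l)\le W(Q)+b\log S+Cr,\qquad W(Q_m)\le W(Q)-C_1r\log S+Cr .$$
Call a cell *bad* if it has such a sequence. By (9), a bad cell satisfies
$$\lambda(Q)^2\le2\lambda(Q_m)^2+Cmq^2\sum_l\int_{Q_l}e_t .$$
Multiply by $e^{-W(Q)}$ and use $m\le S^{O(r)}$. This yields
$$\int_Qf_t\,d\mu'\le S^{O(r)}\Big(S^{-C_1r}\int f_t\,d\mu'+S^bh^{-2}\int e_t\,d\mu'\Big).$$
Sum over bad cells and integrate over all fibers. Since each state is counted at most $S^{O(r)}$ times,
$$\mathbb P(X_t\text{ lies in a bad cell})\le S^{O(r)}\Big(S^{-C_1r}+S^bh^{-2}\int e_t\,d\mu\Big).$$
By Lemma 5 and (8), the average over $t<N$ is at most $S^{O(r)}(S^{-C_1r}+S^b\eta^{1/4})$. This is below $S^{-2}$ for large $C_1$.

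Up to a null set, a state with $\|\theta\|_1\le B_0$ that has a route satisfying (4) either lies in a bad cell or has a zero weight. By Lemma 3, a zero weight has average probability at most $CKh\le S^{-2}$. Adding Lemma 4 and the mini-batch error, the total failure probability is at most $6S^{-2}\le1/S$. ∎

## C Details to: Convergence properties of DEEP R

We now show that a network with a large gap always has a cheap improving route of order one.

**Theorem 2.** *Let $K$, $T$ and $\delta$ satisfy (5). Assume (A1)–(A3) with $C_1\le a\le S$ and $1/\delta\le S$. Run DEEP R with $\eta=S^{-C_1(1+2a)}$, and let $t$ be uniform on $\{0,\dots,\lceil\eta^{-5/4}\rceil-1\}$. With probability at least $1-1/S$,*
$$\operatorname{gap}(\theta_t)\le\tfrac{15}2LR\delta<\varepsilon .$$
*If $E$ is convex, then $F(\theta_t)\le F^*+\varepsilon$ on this event.*

For $a=C_1$, the conditions on $S$ are met by a polynomial in $M$, $\alpha^{\pm1}$, $L^{\pm1}$, $R^{\pm1}$, $1/\varepsilon$ and the bounds in (A2) and (A3).

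*Proof.* If $K>n$, the columns of $A$ indexed by any label tuple $j$ are linearly dependent. Choose $v(j)\ne0$ in their kernel, with its sign such that $\sum_iv_i(j)\le0$. Otherwise put $v(j)=0$.

Apply Theorem 1 with $r=1$ and $b=2a$. Let $\theta=\theta_t$ satisfy its conclusions, and put $g=\nabla F(\theta)$. Part 1 gives $F(\theta)\le F_0+KL\delta^2\le F_0+\varepsilon$, so $\|\theta\|_1\le R$. By part 2, no route of order one has height at most $2L\delta^2$ and gain at least $L\delta^2$. Call such a route *forbidden*. All routes below stay in $\{\|\theta\|_1\le2R\}$, where the bound $L$ applies.

*Active connections.* Every active connection $k$ has
$$g_k>-\tfrac32L\delta. \tag{10}$$
Otherwise, raising $\theta_k$ by $\delta$ would be a forbidden route.

Next suppose $g_k>0$, and let $s=\min(\theta_k,\delta)$. Lowering $\theta_k$ by $s$ has height at most $L\delta^2/2$ and gain at least $sg_k-L\delta^2/2$. Hence $sg_k\le\frac32L\delta^2$, and so $\theta_kg_k\le\frac32L\delta(\theta_k+\delta)$. The last inequality is trivial for $g_k\le0$. Summing it and using $K\delta\le R$ gives
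$$\langle g,\theta\rangle\le3LR\delta. \tag{11}$$

*Finding a small weight.* If $K\ge8LR^2/\varepsilon$, then $\delta=R/K$, and some active weight is at most $\delta$.

Otherwise $K>n$. If all weights exceed $\delta$, slide along $v(j)$ until the smallest equals $\delta$. This point is reached because $v(j)$ has a negative entry, and the slide is allowed because $\delta\ge1/S$. The slide preserves $A\theta$, and hence $E$ and $g$. It does not increase $\|\theta\|_1$ or $F$.

*Dormant connections.* Suppose a dormant connection $l$ has $g_l\le-\frac92L\delta$. Find a weight of at most $\delta$ as above, and lower it to zero. By (10), this raises $F$ by at most $\frac32L\delta^2+\frac12L\delta^2=2L\delta^2$ at every point on the way. Afterwards $\partial_lF\le-\frac72L\delta$.

Give the slot the label $l$ and raise its weight to $\delta$. During this step $F$ decreases monotonically, by at least $3L\delta^2$ in total. The whole route is forbidden, which is a contradiction.

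Thus $g_l>-\frac92L\delta$ for all $M$ connections. Together with (11), every $\theta'\ge0$ with $\|\theta'\|_1\le R$ satisfies
$$\langle g,\theta-\theta'\rangle\le3LR\delta+\tfrac92LR\delta=\tfrac{15}2LR\delta<\varepsilon .$$
A dense minimizer $\theta^*$ has $F(\theta^*)\le F_0$, and therefore $\|\theta^*\|_1\le R$. For convex $E$, we conclude that $F(\theta)-F^*\le\langle g,\theta-\theta^*\rangle<\varepsilon$. ∎
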